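\documentclass[10pt]{IEEEtran}

\usepackage{cite}
\usepackage{amsmath,amssymb}
\usepackage{algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}

\begin{document}

\title{Finite-State Distributed Estimation over Unknown Directed Networks: Exact Running Averages with a High-Probability Polynomial Transient}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the computation of the sample mean of $n$ bounded measurements over a fixed, strongly connected directed network with synchronous, noiseless links. The running average algorithm of Zhu, Soh and Xie stores $n$ real numbers per node, and they asked for a scalable alternative. We show that the memory need not depend on $n$ at all. A node of in-degree $d$ is a finite automaton with $O(1+\log d)$ bits. It tosses fair coins, tells its incoming links apart, reads its measurement through a one-bit probabilistic quantizer, and broadcasts one bit per slot. It has no identifier and knows nothing about its out-neighbors or the network size. The running average of its output bit, a read-out that is neither fed back nor counted as memory, converges to the exact sample mean in mean square and almost surely. The mean square error after $K$ slots is asymptotically $O(D\log n/K)$, where $D$ is the diameter. The transient is almost surely finite, and is polynomial in $n$ with probability $1-O(n^{-1/8})$. During it the network stores an estimate of its size as the period of a signal, elects a leader and builds a clock of period $O(D)$.
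\end{abstract}

\section{Introduction}
A basic task of an ad hoc sensor network is to combine noisy measurements into the estimate that a fusion center would have produced. The nodes are small devices that exchange quantized data with their neighbors, and one would like the same device to serve in a network of any size.

Directed links stand in the way. A node does not know who hears it, so its measurement can be counted many times. Ordinary consensus iterations then converge to a weighted mean, with weights given by a left eigenvector $\boldsymbol\omega$ of the Laplacian. Zhu, Soh and Xie \cite{ZSX} cancel this bias by estimating $\boldsymbol\omega$, and remove the quantization noise by a running average. Every node knows $n$ and its own index, and stores and transmits a vector of length $n$. They point out that this limits scalability and leave its improvement open.

This paper answers the question in a strong form. If the in-degrees are bounded, one fixed finite automaton attains the exact sample mean on every strongly connected network, and with high probability its transient is polynomial. Such an automaton cannot hold an identifier, a hop count or an estimate of $n$.

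\subsection{Related work}
Push-sum and surplus algorithms \cite{KDG,CI} average over directed graphs using out-neighbor information. Without it, deterministic anonymous broadcast algorithms cannot compute the mean \cite{HT}. The usual remedy is an $n$-dimensional auxiliary iteration \cite{Priolo,ZSX,Xi}, recently extended to time-varying graphs \cite{LSY}. Randomized methods based on minima \cite{MS,CL} are approximate, and their memory grows with the accuracy. Probabilistic quantization and temporal averaging were used for consensus in \cite{ACR,FL}.

Most work on finite-state nodes assumes bidirectional links. This includes quantized averaging with degree-dependent memory \cite{HOT}, the stone age model \cite{EW}, and leader election by beeps \cite{GN,VZ}. On such links a wave can be acknowledged locally or kept from returning to its origin. For directed networks of automata, Even, Litman and Winkler \cite{ELW} and Ostrovsky and Wilkerson \cite{OW} give polynomial-time synchronization procedures. They assume a distinguished root and individually addressable outgoing links, and neither is available here. We know of no published algorithm for our problem whose memory is independent of the network size.

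Several of our tools are borrowed. A slow signal is cleaned up by a faster one as in \cite{ELW}. Following pointers toward a maximum, with warnings sent downstream, resembles maximum tracking in \cite{HOT}. Estimating $\log n$ by a maximum of geometric variables goes back to \cite{FM}. We also use leader-driven phase clocks \cite{AAE}, random bits that expose rival leaders \cite{IR}, and the knockout contest found, for example, in \cite{GN}.

\subsection{Summary of contributions}
All results are under Assumptions 1--3 below.

Firstly, we show how automata with fair coins can produce events of probability $n^{-\Theta(1)}$ without knowing $n$. Random chains of frequency dividers generate periodic signals, the slowest of which has period $n^{\Theta(1)}$ with high probability. An automaton cannot store a period, but it can compare two, so the slowest signal spreads to all nodes.

Secondly, we use these rare events to elect a leader and build a clock of period at most $3D+3$, in each period of which the network computes a global OR. The clock locks with probability one, and in polynomial time with probability $1-O(n^{-1/8})$ (Theorem~\ref{thm:lock}). After locking it never errs, which is what makes an unbiased limit possible.

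Thirdly, we use the clock to sample nodes exactly uniformly. The running averages converge in mean square, asymptotically at rate $O(D\log n/K)$, and almost surely (Theorems~\ref{thm:ms} and \ref{thm:as}). The bound of \cite{ZSX}, which allows unbounded measurements, is $O(\log K/K)$ with a coefficient involving $\omega_i^{-4}$. That coefficient can be exponential in $n$.

Section~\ref{sec:problem} gives the model, Section~\ref{sec:alg} the algorithm and Section~\ref{sec:conv} its analysis. Section~\ref{sec:concl} concludes, and the appendices contain the proofs.

\emph{Notation:} $C$ is an absolute positive constant that may change from place to place. We write $d_i$ for the in-degree of node $i$, $\dist(i,j)$ for the length of a shortest directed path from $i$ to $j$, and $D=\max_{i,j}\dist(i,j)$.

\section{Problem formulation}\label{sec:problem}
Node $i$ holds a measurement $y_i$ of an unknown parameter. The target is the centralized estimate
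\[
\hat\theta\triangleq\frac1n\sum_{i=1}^n y_i .
\]
The measurements are treated as fixed.

\emph{Assumption 1:} The communication graph is fixed and strongly connected, with $n\ge2$ and no loops or parallel edges.

\emph{Assumption 2:} Time is slotted and all nodes start together. In each slot a node broadcasts one bit, which its out-neighbors receive without error. Node $i$ has an arbitrary private numbering $1,\dots,d_i$ of its incoming links.

Each node is a finite automaton with fair coins. Its initial state and transition rule depend only on its in-degree. Its \emph{memory} is the binary logarithm of its number of states.

\subsection{Probabilistic quantization}
A finite automaton cannot hold a real number, so it reads its measurement through a quantizer.

\emph{Assumption 3:} The measurements lie in a known interval, normalized to $[0,1]$. At most once per slot, node $i$ can obtain a bit $\mathcal Q(y_i)$ that equals $1$ with probability $y_i$, independently of everything else.

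\subsection{Averaging technique}
One state bit of node $i$ is its output, with value $z_i(k)$ in slot $k$. As in \cite{ZSX}, the estimate is the running average
\[
\bar z_i(K)\triangleq\frac1K\sum_{k=1}^K z_i(k).
\]
Writing this number down takes $O(\log K)$ bits. It is needed only where the estimate is read, and the algorithm uses neither it nor $K$. We do not count it as memory.

\subsection{Preliminaries}
Our messages come from a fixed alphabet of $F$ letters. A \emph{step} consists of $F$ slots, one per letter, and a node sends $1$ only in the slot of its letter. With constant additional memory, a receiver records the set of letters sent by its in-neighbors, which we say it \emph{hears}, and the letters on three links of its choice.

Step $t$ transforms the configuration at time $t$ into that at time $t+1$. A \emph{round} consists of an even step and the following odd step. Rules read the values at the start of a step or round, unless they refer to new values.

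\section{Finite-state estimation algorithm over directed topologies}\label{sec:alg}
The algorithm has three stages that run concurrently and forever. The first produces rare local events called \emph{nudges} and rarer ones called \emph{sparks}. The second uses them to build a clock. The third samples measurements. No stage influences an earlier one.

\subsection{Distributed generation of rare events}
A signal has two bits per round, a \emph{tick} and a \emph{gate}. A \emph{train of order $u\ge0$} ticks once every $2^u$ rounds, and its gate is open in exactly the $u$ rounds beginning with each tick.

In Algorithm~\ref{alg:rare}, node $i$ broadcasts a \emph{chain signal} and a \emph{relay signal}. The latter has an extra \emph{warning} bit. The node has inputs $0,\dots,d_i$. Input $0$ is its own \emph{local signal}, which never warns, and input $j\ge1$ is the relay signal on link $j$. One input is \emph{selected} and one is the \emph{challenger}.

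\begin{algorithm}[!t]
\caption{Rare events at node $i$ (once per round)}\label{alg:rare}
\begin{algorithmic}[1]
\STATE \textbf{Initialization:} Let $k_i=1+\lceil\log_2d_i\rceil$ and draw $\xi_i$ uniformly from $\{1,\dots,4^{k_i}\}$. If $\xi_i\le d_i$, the in-neighbor on link $\xi_i$ is the \emph{feeder} of $i$. Otherwise $i$ is a \emph{source}. The selected input, the challenger and the score are $0$. In round $0$ the chain signal is silent and the relay signal is a bare tick.
\STATE \textbf{Chain signal:} Read the feeder's chain signal, or a train of order $0$ if $i$ is a source. Repeat the first of every $2^{16k_i}$ ticks, one round later. From a repeated tick, keep the gate open $16k_i$ rounds longer than the incoming signal does.
\STATE \textbf{Local signal:} Use a train of order $0$ until the node's chain signal first ticks, and the chain signal from then on.
\STATE \textbf{Score:} Add $1$ if the selected input ticks and $2$ if it warns. Cap the score at $2$.
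\STATE \textbf{Trial:} If the challenger ticks, a \emph{trial} ends. If the new score is $2$, then \emph{switch}: select the challenger, even if it is already selected. At the end of a trial reset the score, and after every fifth trial move the challenger cyclically to the next input.
\STATE \textbf{Relay signal:} In the next round, repeat the input now selected. Add a warning if a switch has just occurred.
\STATE \textbf{Draw:} At a tick of the relay signal, let $u-1$ be the number of rounds with open relay gate from the previous tick up to, but excluding, this one. Produce a nudge with probability $2^{-u}$. Given a nudge, also produce a spark with probability $2^{-u}$.
\end{algorithmic}
\end{algorithm}

A draw takes effect in the even step of its round. It does not require storing $u$: the node tosses two fair coins in each open round and two at the tick, and remembers whether each of the two sequences has shown only heads.

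\subsection{Design of the clock}
Each node has a \emph{level} in $\{0,1,2\}$ or is an \emph{eraser}. Nodes of level $0$ are \emph{blank}. A node may carry marks $\mathsf A$ and $\mathsf B$ and may be \emph{faulty}. Its clock variables are a phase $p\in\mathbb Z_{10}$, a timer $s\in\{0,1,2\}$, a ready bit, a \emph{label} $(\chi,r)\in\{0,1\}^2$, a probe bit $\pi$, a flag $f$, and an echo in $\{\mathrm{off},\mathrm{on},\mathrm{kill}\}$.

Initially a node is blank, unmarked, not faulty and ready. Its echo is off and its other variables are zero. All these variables are broadcast. A \emph{peer} is an in-neighbor in the same phase. Algorithm~\ref{alg:clock} gives the rules.

\begin{algorithm}[!t]
\caption{Clock at node $i$ (once per step)}\label{alg:clock}
\begin{algorithmic}[1]
\STATE \textbf{Level:} Apply the first rule that fits.\\
(L1) An eraser resets all variables of this stage to their initial values.\\
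(L2) A node of level $1$ or $2$ becomes an eraser if it hears one, or if it is faulty and has a spark.\\
(L3) On a spark, level $0$ becomes $1$ with mark $\mathsf A$, and level $1$ becomes $2$ with mark $\mathsf B$.\\
(L4) On a nudge, take the largest of one's own level and the levels heard.\\
Only nodes that start the step at level $1$ or $2$ execute the remaining lines.
\STATE \textbf{Advance} if phase $p+1$ is heard, or if the node has mark $\mathsf B$ and $s=2$. Then set $p\gets p+1$, $s\gets0$, $r\gets f$, and cease to be ready. With mark $\mathsf B$, let $\chi$ be a fresh fair bit. Without it, take the largest $\chi$ heard from the new phase. If the new $\chi$ is $0$, set $\pi\gets1$; otherwise multiply $\pi$ by a fresh fair bit. Reset $f$ to the new $\pi$.
\STATE \textbf{If not advancing:} Change $s=1$ to $2$. Change $s=0$ to $1$ if the node has mark $\mathsf A$ or a peer has $s=2$. Become ready if all in-neighbors are peers.
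\STATE \textbf{Flag:} Afterwards, set $f\gets1$ if an in-neighbor with $f=1$ has the phase in which this node ends the step.
\STATE \textbf{Echo:} Set it to on if the step ends in phase $1$, and to kill if the step leaves phase $1$. Otherwise kill becomes off; on becomes kill if kill is heard; and off becomes on if on is heard and the node has a nudge.
\STATE \textbf{Fault:} Become faulty, until reset, in any of these cases.\\
(F1) A phase outside $\{p-1,p,p+1\}$ is heard.\\
(F2) The node advances without being ready.\\
(F3) A peer has a different label.\\
(F4) The phase is $8$ and the echo is on.
\end{algorithmic}
\end{algorithm}

In the intended regime one node $b$ has mark $\mathsf B$ and starts each phase. When the phase reaches a node with mark $\mathsf A$, a timer signal travels from there to $b$ at half speed and triggers the next phase.

The other variables expose every alternative. Levels guarantee that marks exist. The bit $\chi$ detects a second leader, or an old phase that returns disguised as the current one. The probes detect a period that is too short. The echo detects a deadlock in which each node waits for another. A fault then leads to erasure and a new attempt.

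\subsection{Sampling of the measurements}
Each node has an activity bit, bits $x$, $g$ and $z$, and four flags indexed by $\{0,1\}^2$, all initially zero. These flags spread by the same rule as $f$. At each advance the node executes Algorithm~\ref{alg:sample}, before it takes over flags from its new phase.

\begin{algorithm}[!t]
\caption{Sampling at node $i$ (at each advance)}\label{alg:sample}
\begin{algorithmic}[1]
\STATE Let $S\subseteq\{0,1\}^2$ be the set of flags held.
\IF{no two elements of $S$ differ in the first coordinate}
\STATE If $S\ne\emptyset$, set $z$ to the common first coordinate.
\STATE \textbf{Restart:} become active and set $x\gets\mathcal Q(y_i)$.
\ELSIF{$g=0$ and some element of $S$ has second coordinate $1$}
\STATE Become inactive.
\ENDIF
\STATE Clear the four flags and draw a new fair bit $g$. If now active, raise the flag indexed by the new $(x,g)$.
\end{algorithmic}
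\end{algorithm}

\subsection{Summary of the algorithm}
Algorithm~\ref{alg:rare} uses three link pointers and a fixed number of counters of $O(k_i)$ bits. The other two stages use a constant number of bits, and only the set of letters heard. Thus the message alphabet is fixed, and node $i$ needs at most $C(1+\log d_i)$ bits of memory.

\section{Convergence analysis}\label{sec:conv}
Assumptions 1--3 are in force throughout.

\subsection{Convergence analysis of Algorithm~\ref{alg:rare}}
Follow feeders from node $i$. If this line ends at a source, let $w_i$ be the sum of $k_j$ over its nodes, both ends included. Otherwise let $w_i=0$. By induction along the line, the local signal of $i$ is a train of order $16w_i$ from round $n$ on. Put
\[
m\triangleq16\max_iw_i,\qquad M\triangleq2^m .
\]

\begin{lemma}\label{lem:size}
$\Prob\{n^2\le M\le2^{32}n^{48}\}\ge1-Cn^{-1/8}$.
\end{lemma}

\begin{lemma}\label{lem:relay}
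Every local or relay signal ticks at least once in any $M$ consecutive rounds. If $M\ge2n$, then from round $Cn^2M$ on, every relay signal is a train of order $m$.
\end{lemma}
\begin{IEEEproof}
See Appendices~\ref{app:size} and \ref{app:relay}.
\end{IEEEproof}

Given $\boldsymbol\xi=(\xi_i)$, all signals are deterministic and the draws are independent. The clock needs three patterns of draws, which we call \emph{moves}:
\begin{itemize}
\item a \emph{pause} is $30n$ steps without a nudge, hence without a spark;
\item a \emph{flood} is $n$ consecutive intervals without a spark, in each of which every node has a nudge;
\item a \emph{strike at $i$} is a wait for the next step with a spark, in which $i$ is the only node to spark.
\end{itemize}
The draws are \emph{$(T,q)$-reliable from $t_*$} if, starting at any time $t\ge t_*$, each specified move is completed within $T$ steps with probability at least $q$. Moves end at stopping times, so these lower bounds multiply over successive moves.

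\begin{lemma}\label{lem:moves}
i) For each graph and each value of $\boldsymbol\xi$, the draws are $(T,q)$-reliable from $0$ for some $T<\infty$ and $q>0$.

ii) Suppose that from time $t_*$ on each node draws periodically, once every $M$ rounds, with nudge probability $\delta\le n^{-2}$ and spark probability $\delta^2$. Then the draws are $(CM\delta^{-2},n^{-C})$-reliable from $t_*$.
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:moves}.
\end{IEEEproof}

\subsection{Convergence analysis of Algorithm~\ref{alg:clock}}
A configuration is \emph{full} if all nodes have level $2$. Its levels and marks stay fixed until a faulty node has a spark.

\begin{lemma}\label{lem:marks}
Both marks are present in every reachable full configuration.
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:marks}.
\end{IEEEproof}

Call a time $t_0$ \emph{regular} if the following hold. All nodes have level $1$ or $2$, and none is faulty. The set $\mathcal A$ of nodes marked $\mathsf A$ is nonempty. Exactly one node $b$ is marked $\mathsf B$, and it has just entered phase $1$. Finally, there are integer \emph{heights} $h_i\equiv p_i\pmod{10}$ that differ by at most $1$ across each edge and attain their maximum only at $b$.

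From then on a height increases by one at each advance. A node is in \emph{epoch} $k$ when its height is $h_b(t_0)+k$. Define
\begin{align*}
P&\triangleq3+\min_{a\in\mathcal A}\{\dist(b,a)+2\dist(a,b)\},\\
R&\triangleq\max_i\{\dist(b,i)+\dist(i,b)\}.
\end{align*}
Note that $P\le3D+3\le3n$ and $R\le2D$.

\begin{lemma}\label{lem:schedule}
Let $t_0$ be regular, and suppose no further mark is taken. Up to the first fault the following hold.

i) Node $i$ enters epoch $k\ge0$ at time $t_0+kP+\dist(b,i)$.

ii) If $P>R$, every node ends epoch $k\ge0$ holding exactly the flags that some node raised on entering that epoch.

Moreover, if $P>R$, no fault ever occurs in either of these cases:

a) at time $t_0-1$ all clock variables except the timers have their initial values;

b) the $10P$ steps starting at $t_0$ contain no nudge and no fault.
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:schedule}.
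\end{IEEEproof}

The network is \emph{locked} at a regular time if the configuration is full, $P>R$, and no outcome of later coins leads to a fault. Let $\tau$ be the first such time. It does not depend on the measurements.

\begin{lemma}\label{lem:dichotomy}
Let the draws be $(T,q)$-reliable, and start from a reachable full configuration. With probability at least $q^2/(22n^2)$, within $C(n^3+T)$ steps the network is locked or is in a full configuration with a faulty node.
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:dichotomy}.
\end{IEEEproof}

\begin{theorem}\label{thm:lock}
On every network, $\E\tau^2<\infty$ and
\[
\Prob\{\tau\le n^C\}\ge1-Cn^{-1/8}.
\]
From time $\tau$ on, one fixed node is the only one with mark $\mathsf B$, and the network computes an error-free global OR once every $P\le3D+3$ steps.
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:lock}.
\end{IEEEproof}

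\subsection{Convergence analysis of Algorithm~\ref{alg:sample}}
Condition on the entire history of the first two stages, and count epochs from $\tau$. By Lemma~\ref{lem:schedule}, all nodes end each epoch with the same set $S$, so they restart at the end of the same epochs. The restarts divide the epochs into \emph{contests} $0,1,2,\dots$ of lengths $L_0,L_1,\dots$. Contest $0$ may begin in an arbitrary state. For $j\ge1$, let $Z_j$ be the value written to $z$ at the end of contest $j$.

\begin{lemma}\label{lem:contest}
The pairs $(L_j,Z_j)$, $j\ge1$, are i.i.d., and $\E Z_j=\hat\theta$. Given the preceding epochs, the number of epochs left in a contest has mean at most $\Lambda$ and second moment at most $\Lambda^2$, where $\Lambda=C\log n$.
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:contest}.
\end{IEEEproof}

\subsubsection{Mean square performance}
\begin{theorem}\label{thm:ms}
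For every node $i$ and every $K\ge1$,
\begin{equation}\label{eq:ms}
\E\bigl\{(\bar z_i(K)-\hat\theta)^2\bigm|\tau\bigr\}\le C\Bigl(\frac{D\log n}{K}+\frac{\tau^2}{K^2}\Bigr).
\end{equation}
Consequently,
\[
\limsup_{K\to\infty}K\,\E\{(\bar z_i(K)-\hat\theta)^2\}\le CD\log n .
\]
\end{theorem}

\subsubsection{Almost sure performance}
\begin{theorem}\label{thm:as}
For every node $i$, almost surely,
\[
\limsup_{K\to\infty}\sqrt{\frac{K}{\log\log K}}\,|\bar z_i(K)-\hat\theta|\le C\sqrt{D\log n}.
\]
\end{theorem}
\begin{IEEEproof}
Both theorems are proved in Appendix~\ref{app:rates}.
\end{IEEEproof}

\begin{remark}
The order $1/K$ is optimal under Assumption 3. If all measurements equal $y$, the network reads at most $nK$ Bernoulli$(y)$ bits in $K$ slots. The worst-case mean square error of any estimator is therefore at least $1/(CnK)$.
\end{remark}

Only the first stage distinguishes incoming links. If a biased coin is available, it can replace that stage. A related tuning of a single probability appears in \cite{VZ}.

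\begin{theorem}\label{thm:or}
Fix $\delta\in(0,1/2]$. Replace Algorithm~\ref{alg:rare} by two tosses per round of a coin with heads probability $\delta$, giving a nudge if the first is heads and a spark if both are. Each node then has an absolute constant number of states, whatever its degree, and needs only the OR of the bits it receives in each slot. For every $\delta$, we have $\E\tau^2<\infty$, and Theorems~\ref{thm:ms} and \ref{thm:as} hold. If $\delta\le n^{-2}$, then $\E\tau^2\le\delta^{-C}$.
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:lock}.
\end{IEEEproof}

\section{Conclusions and Future Works}\label{sec:concl}
On a fixed, synchronous directed network, running averages can attain the exact sample mean with memory that depends only on the in-degree. Identifiers, out-degrees, the left eigenvector and a bound on the size are all unnecessary, and the transient is polynomial with high probability.

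The constants and the exponent are large, and the algorithm is not proposed for deployment as it stands. For the fair-coin algorithm we have not proved a polynomial bound on the \emph{expected} transient. It is also open whether fair coins and constant memory give a polynomial transient when a node receives only the OR of its incoming bits.

\appendices
\section{Proof of Lemma~\ref{lem:size}}\label{app:size}
We have $2d_i\le2^{k_i}<4n$. Node $i$ picks each given in-neighbor with probability $4^{-k_i}$, and has a feeder with probability at most $2^{-k_i}$. The \emph{weight} of a path is the sum of $k_j$ over its nodes.

Expose the feeder line of $i$ one new node at a time. By induction, its distinct nonsource nodes have total weight at least $s$ with probability at most $2^{-s}$. The source adds less than $2+\log_2n$. Taking $s=2\log_2n$ and a union bound gives $M\le2^{32}n^{48}$ with probability at least $1-1/n$.

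For the lower bound we need $\max_iw_i\ge x\triangleq(\log_2n)/8$. If some $k_i\ge x$, that node is a source with probability at least $1-n^{-1/8}$, which suffices. Suppose therefore that all $k_i<x$. Take a rooted spanning tree in which the children of each node are among its in-neighbors.

A subtree whose downward paths all have weight less than $s$ has at most $2^s$ nodes. Indeed, if its top is $i$, then $s>k_i\ge1$, and induction bounds its size by $1+d_i2^{s-k_i}\le2^s$.

Choose a lowest node from which a downward path has weight at least $x$. All paths in its subtree have weight less than $2x$, so the subtree has at most $n^{1/4}$ nodes. Record one path of weight at least $x$, delete the subtree, and repeat. At most $2^x$ nodes remain at the end. Hence we record at least $n^{3/4}-1$ disjoint paths.

Each is a feeder line ending at a source with probability at least $4^{-2x}=n^{-1/2}$, independently of the others. The probability that none is, is at most $\exp(1-n^{1/4})$.

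\section{Proof of Lemma~\ref{lem:relay}}\label{app:relay}
The first assertion is clear for local signals. For relay signals, use induction on the last round of the window. A window containing round $0$ contains a tick. Any other window repeats the inputs selected in the window one round earlier. If a switch occurred there, the challenger's tick was relayed. Otherwise one input was selected throughout, and it ticked by the induction hypothesis. In particular, every trial lasts at most $M$ rounds.

Call a signal \emph{steady} from a given round if from then on it is a train of order $m$ without warnings. A steady input contributes at most $1$ to the score of a trial. Thus:

$(*)$ A node that starts a trial with a steady input selected never switches again.

Let $M\ge2n$. We claim that if an input of node $i$ is steady from round $t\ge2n$, then the relay signal of $i$ is steady from round $t+CnM$. Within $CnM$ rounds after $t$, that input is the challenger in five consecutive complete trials. If one of them ends in a switch, $(*)$ proves the claim.

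Otherwise the last four trials cover a window $W$ of exactly $4M$ rounds. In $W$ the selected input of $i_0=i$ is fixed, has no warning, and has at most four ticks. Suppose this input is the relay signal of $i_1$. Since it has no warning, $i_1$ does not switch in $W-1$, and its selected input there is the same warning-free sequence. Continue backward to nodes $i_2,i_3,\dots$ and windows $W-2,W-3,\dots$.

If $i_a=i_{a'}$ for some $a<a'\le n$, the sequence has period $a'-a\le n$ on $W$. It contains a tick, so it contains at least $\lfloor4M/n\rfloor\ge8$ ticks, a contradiction. The trace therefore ends at the local signal of some $i_a$ with $a<n$. On $W-a$ this is a train with at most four ticks, so its order is $m$ and it is steady.

Node $i_a$ starts a trial in $W-a$. By $(*)$ it switches neither in that window nor later, so its relay signal is steady from the start of $W-a+1$. The same argument applies successively to $i_{a-1},\dots,i_0$ and proves the claim.

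Apply the claim first to input $0$ of a node maximizing $w_i$, and then along shortest paths from that node.

\section{Proof of Lemma~\ref{lem:moves}}\label{app:moves}
i) Every node draws at least once in any $M$ rounds, with $1\le u\le M+1$. Each of the three outcomes (nothing, a nudge alone, a spark) has probability at least $4^{-M-1}$. Each move can be forced by prescribing all outcomes in at most $2nM+30n$ steps.

ii) A pause involves at most $15n^2$ draws, so its probability is at least $(1-\delta)^{15n^2}\ge e^{-30}$.

For a flood, take $n$ intervals with $J=\lceil2\delta^{-1}\ln(2n^2)\rceil$ draws per node in each. There is no spark with probability $(1-\delta^2)^{n^2J}\ge e^{-2\delta J}\ge n^{-C}$. Given this, the draws are independent nudges with probability at least $\delta/2$. Some node misses some interval with probability at most $n^2e^{-\delta J/2}\le1/2$.

For a strike, take $J'=\lfloor1/(2n\delta^2)\rfloor$ draws per node. They contain exactly one spark, at the specified node, with probability $J'\delta^2(1-\delta^2)^{nJ'-1}\ge1/(8n)$.

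All three windows have length at most $CM\delta^{-2}$.

\section{Proof of Lemma~\ref{lem:marks}}\label{app:marks}
Associate mark $\mathsf A$ with $j=1$ and mark $\mathsf B$ with $j=2$. We show that every node $v$ of level at least $j$ ends a directed walk with the following property: its first node is an eraser or has the associated mark, and its other nodes have level $1$ or $2$. This is vacuous initially.

Suppose $v$ has level at least $j$ after a step. If it has just taken the mark, use the trivial walk. Otherwise take its previous walk or, if it has just copied its level, append $v$ to the walk of that in-neighbor. If some node of this walk has just become an eraser, keep the part starting at the last such node. If none has, the walk did not start at an eraser, since its second node would then have become one. So it still starts at a marked node and remains valid.

A full configuration has no eraser, and the lemma follows.

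\section{Proof of Lemma~\ref{lem:schedule}}\label{app:schedule}
\emph{Schedule.} A height difference across an edge changes by at most one per step, and a difference of two causes (F1). Before the first fault, phases therefore compare neighboring heights correctly.

Nodes other than $b$ advance only by following an in-neighbor. So $b$ is the first to enter epoch $k$, at some time $t_k$. Any other node enters it one step after its first in-neighbor does, that is, at $t_k+\dist(b,i)$.

No node leaves epoch $k$ before $t_{k+1}$. Until then the timer of $i$ reaches $2$ at time
\[
t_k+\min_{a\in\mathcal A}\{\dist(b,a)+2+2\dist(a,i)\},
\]
because the timer signal takes two steps per edge and never overtakes the phase. Setting $i=b$ gives $t_{k+1}=t_k+P$.

\emph{Flags.} Flags pass only within an epoch. Let $P>R$. A flag raised by $i$ travels along a shortest path and is at $b$ by time $t_k+\dist(b,i)+\dist(i,b)\le t_k+P-1$. By induction on $j$, every node at distance $j$ from $b$ holds it at time $t_k+P-1+j$, its last time in the epoch. This proves ii).

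\emph{Faults (F1)--(F3).} Since $P>R$, all distances from $b$ are at most $P-2$. At time $t_{k+1}-2$ all nodes are therefore in epoch $k$ and none advances, so all become ready. Between two such times only two consecutive epochs are present.

In epoch $k\ge0$ all nodes have the bit $\chi$ of $b$. In epoch $k\ge1$ they have the same $r$, by ii). So the first fault cannot be of type (F1)--(F3) at a time $t\ge t_0+2P$. In case a) this holds from $t_0$ on, because epoch $-1$ has ready nodes, equal labels and $f=0$ everywhere.

\emph{Fault (F4).} In case a), all echoes are off at time $t-1$, where $t=t_0$. In case b), the same holds with $t=t_0+10P$: every node has passed through phase $1$, then through kill, and has had no nudge. It suffices to show that the next $10P$ steps contain no (F4) and that all echoes are again off at time $t+10P-1$.

Every node with echo on ends a walk whose first node is in phase $1$ or has echo kill, and whose other nodes have echo on. To maintain such a walk, extend it by one edge if its end has just turned on by a nudge. Then keep the part starting at its last node that is now in phase $1$ or has echo kill. Such a node exists: a first node in phase $1$ remains eligible, and a first node with echo kill makes its successor eligible.

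These walks grow by at most one edge per step, so they have length at most $2P$ at time $t+2P$. From then until $t+10P$, no node is in phase $1$. Each step now shortens a walk by at least one edge, whereas extensions occur only at even steps. Thus no echo is on at time $t+6P$, and all are off from the next time until $t+10P-1$. In this cycle, phase $8$ is occupied only during $[t+7P,t+9P)$. This completes the proof.

\section{Proof of Lemma~\ref{lem:dichotomy}}\label{app:dichotomy}
Call the starting time $0$. We may assume that no node is faulty, and we are done as soon as a fault occurs. Until then, phases, timers and ready bits follow a deterministic evolution. Consider it for $H=8n^2(2n+1)$ steps. If it meets (F1) or (F2), we are done. Otherwise there are two cases.

\underline{\emph{Case I.}} Some $2n+1$ consecutive steps contain no advance. The timers can increase at most $2n$ times in total, so phases and timers have reached a fixed point. The phases are not all equal, since by Lemma~\ref{lem:marks} a timer signal would then reach a node marked $\mathsf B$.

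Along every edge $j\to i$ we have $p_i-p_j\in\{0,1\}$ modulo $10$. A directed cycle through an edge with difference $1$ therefore visits all ten phases, in particular $1$ and $8$.

Make a pause. A kill needs a kill in the previous step, and no node is killed twice, so all kills disappear. A flood then spreads the echo from phase $1$ to all nodes, causing (F4). This has probability at least $q^2$.

\underline{\emph{Case II.}} Every $2n+1$ consecutive steps contain an advance. Let $N_i(t)$ count the advances of $i$. For an edge $j\to i$, let the \emph{offset} $o_{ji}\in\{-1,0,1\}$ represent $p_j-p_i$ at time $0$. As (F1) does not occur,
\begin{equation}\label{eq:offset}
N_j(t)-N_i(t)+o_{ji}\in\{-1,0,1\},
\end{equation}
with value zero exactly when $j$ is a peer of $i$. Hence any two counts differ by at most $2n$. There are at least $8n^2$ advances, so $N_i(H)\ge6n$ for all $i$.

Let $\chi_i(k)$ be the bit of $i$ after its $k$th advance. Since (F2) does not occur, for $1\le k<6n$ there is a step at which $N_i=k$ and all in-neighbors of $i$ are peers. Unless a fault occurs, therefore,
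\[
\chi_i(k)=\chi_j(k-o_{ji}).
\]
Consider a walk of length at most $2n-1$ and total offset $o$ from $b$ to $b'$, both marked $\mathsf B$. Absence of faults forces $\chi_{b'}(2n)=\chi_b(2n-o)$. If $b\ne b'$ or $o\ne0$, these are two independent fair bits, and a fault occurs with probability at least $1/2$.

We may thus assume that $b$ is unique and that all these closed walks have offset zero. Let $o(i)$ be the offset of a fixed shortest path from $i$ to $b$. For an edge $j\to i$, compare the closed walks $b\rightsquigarrow j\rightsquigarrow b$ and $b\rightsquigarrow j\to i\rightsquigarrow b$, built from shortest paths. This gives $o(j)-o(i)=o_{ji}$.

By \eqref{eq:offset}, the integers $h_i(t)=p_b(0)+o(i)+N_i(t)$ are congruent to the phases and differ by at most one across edges. Initially their maximum exceeds $h_b$ by less than $n$, and only $b$ can raise the maximum. So one of the first $n+9\le6n$ advances of $b$ gives a regular time $t_0$, unless a fault has occurred.

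If $P>R$, make a pause at $t_0$. It lasts at least $10P$ steps. By Lemma~\ref{lem:schedule}, either a fault occurs or the network is locked at $t_0+10P$.

If $P\le R$, let $v$ attain the maximum defining $R$, and put $l=\lceil\log_2n\rceil$. Consider the event that $b$ draws $0,1,\dots,1$ in epochs $1,\dots,l+1$, and that only the probe bit of $v$ survives the $l$ multiplications. Its probability is
\[
2^{-l-1}\,2^{-l}(1-2^{-l})^{n-1}\ge\frac1{22n^2}.
\]
On this event only $v$ raises $f$ in epoch $l+1$. As $R>P-1$, the flag does not reach $b$ during that epoch. In the next epoch $v$ has $r=1$ and $b$ has $r=0$, so the labels differ across some edge. The head of that edge either sees the difference, which is (F3), or leaves the epoch without being ready, which is (F2). This takes at most $Cn\log n$ further steps.

\section{Proof of Theorems~\ref{thm:lock} and \ref{thm:or}}\label{app:lock}
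Let the draws be $(T,q)$-reliable from $t_*$. From any reachable configuration at a time $t\ge t_*$, the following sequence locks the network.

1) Make a pause. No blank node gains a level, and a new eraser needs an eraser in the previous step. So all erasers disappear. If all nodes are blank, go to 5).

2) Make a flood, after which all levels are equal and positive. If they equal $1$, strike at any node. If that node becomes an eraser, go to 4). Otherwise make another flood. The configuration is now full.

3) Apply Lemma~\ref{lem:dichotomy}. If the network is not locked, strike at a faulty node, which becomes an eraser.

4) All other nodes have level $1$ or $2$. During a pause, erasure reaches each of them, and all become blank.

5) All variables of Algorithm~\ref{alg:clock} now have their initial values. Choose $a,b$ with $\dist(a,b)=D$. Strike at $a$, flood, strike at $b$, and flood. No node advances before $b$ is marked. The first advance of $b$ gives a regular time with $P\ge2D+4>R$, and case a) of Lemma~\ref{lem:schedule} applies. After the last flood the configuration is full, and the network locks within $Cn$ steps.

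The sequence uses at most ten moves and one application of Lemma~\ref{lem:dichotomy}. Repeating it gives, for every integer $j\ge0$,
\begin{equation}\label{eq:tail}
\Prob\{\tau>t_*+jC(n^3+T)\}\le\Bigl(1-\frac{q^{12}}{22n^2}\Bigr)^{j}.
\end{equation}

For Theorem~\ref{thm:lock}, apply \eqref{eq:tail} conditionally on $\boldsymbol\xi$, which takes finitely many values. Lemma~\ref{lem:moves}~i) gives $\E\tau^2<\infty$. On the event of Lemma~\ref{lem:size}, Lemma~\ref{lem:relay} shows that Lemma~\ref{lem:moves}~ii) applies with $t_*=Cn^2M$ and $\delta=1/(2M)$. Then $t_*$, $T$ and $1/q$ are at most $n^C$. Taking $j=\lceil22n^3q^{-12}\rceil$ makes \eqref{eq:tail} at most $e^{-n}$, which proves the probability bound. The last assertion follows from Lemma~\ref{lem:schedule}.

For Theorem~\ref{thm:or}, all three outcomes of a draw have fixed positive probabilities, so the draws are reliable for some $T$ and $q>0$. If $\delta\le n^{-2}$, Lemma~\ref{lem:moves}~ii) applies with $M=1$. Both moment bounds follow from \eqref{eq:tail}. The next two appendices use only the locked clock, so they apply unchanged.

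\section{Proof of Lemma~\ref{lem:contest}}\label{app:contest}
Each contest $j\ge1$ begins with all nodes active and uses fresh random bits, so the pairs are i.i.d. Extend the bits $g$ of each node in a contest to an infinite fair sequence. At each stage, the active nodes are those whose prefix is lexicographically largest.

The node $I$ with the largest sequence is almost surely unique and is never eliminated. It is uniform on the nodes and independent of the quantizer outputs $x_1,\dots,x_n$. The contest ends when all active nodes have the same bit $x$. Hence $Z_j=x_I$ and $\E Z_j=\hat\theta$.

From any state, the next $l$ bits $g$ of the $n$ nodes form distinct strings except with probability at most $n^22^{-l}$. If they do, at most one node stays active, and the contest ends within $l+1$ epochs. This tail bound gives both moment bounds.

\section{Proof of Theorems~\ref{thm:ms} and \ref{thm:as}}\label{app:rates}
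We keep conditioning on the first two stages. Put $\bar L=\E L_1$. By Lemma~\ref{lem:contest},
\begin{equation}\label{eq:L2}
\E L_1^2\le2\sum_{l\ge0}\E\{(L_1-l)\mathbf 1_{\{L_1>l\}}\}\le2\Lambda\bar L .
\end{equation}
Fix a node $i$. Let $U(k)$ be the sum, over its first $k$ epochs, of its output minus $\hat\theta$. Let $\nu$ be the least $j\ge1$ with $L_0+\dots+L_j\ge k$. This is a bounded stopping time. Wald's identity and Lemma~\ref{lem:contest} give $\bar L\,\E\nu\le k+\Lambda$, so
\begin{equation}\label{eq:wald}
\E\nu\cdot\E L_1^2\le2\Lambda(k+\Lambda).
\end{equation}
The output during contest $j\ge2$ is $Z_{j-1}$. With $X_j=(Z_{j-1}-\hat\theta)L_j$,
\begin{equation}\label{eq:U}
\Bigl|U(k)-\sum_{j=2}^{\nu}X_j\Bigr|\le L_0+L_1+L_\nu .
\end{equation}
Moreover,
\begin{align*}
\sum_{j=2}^{\nu}X_j={}&\sum_{j=2}^{\nu}(Z_{j-1}-\hat\theta)(L_j-\bar L)\\
&+\bar L\sum_{j=1}^{\nu}(Z_j-\hat\theta)-\bar L(Z_\nu-\hat\theta).
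\end{align*}
The first two terms on the right are stopped martingales. Each of the three terms has second moment at most $\E\nu\cdot\E L_1^2$. So does $L_\nu$, because $L_\nu^2\le\sum_{j=1}^\nu L_j^2$. By \eqref{eq:wald} and \eqref{eq:U},
\[
\E U(k)^2\le C\Lambda(k+\Lambda).
\]

An epoch occupies $FP$ slots. Let $k\le K/(FP)$ be the number of epochs that node $i$ has completed by slot $K$. It is fixed by the conditioning, and
\begin{equation}\label{eq:slots}
\bigl|K(\bar z_i(K)-\hat\theta)-FP\,U(k)\bigr|\le F(\tau+D+P).
\end{equation}
Since $P\le6D$, the conditional mean square error is at most
\[
C\Bigl(\frac{D\Lambda}{K}+\frac{D^2\Lambda^2}{K^2}+\frac{\tau^2}{K^2}\Bigr).
\]
If $D\Lambda\le K$, the middle term is at most the first. Otherwise \eqref{eq:ms} is trivial, since the error is at most $1$. This proves \eqref{eq:ms}, and $\E\tau^2<\infty$ gives the rest of Theorem~\ref{thm:ms}.

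The variables $X_j$ with even $j$ are i.i.d. and centered, with variance at most $2\Lambda\bar L$ by \eqref{eq:L2}. The same holds for odd $j$. Almost surely $\nu\sim k/\bar L$ and $L_\nu=o(\sqrt k)$. The Hartman--Wintner law of the iterated logarithm, applied to both subsequences, and \eqref{eq:U} give
\[
\limsup_{k\to\infty}\frac{|U(k)|}{\sqrt{k\log\log k}}\le C\sqrt\Lambda\quad\text{a.s.}
\]
Together with \eqref{eq:slots}, this proves Theorem~\ref{thm:as}.

\begin{thebibliography}{99}
\bibitem{ZSX} S.~Zhu, Y.~C. Soh, and L.~Xie, ``Distributed parameter estimation with quantized communication via running average,'' \emph{IEEE Trans. Signal Process.}, vol.~63, 2015; arXiv:1412.7281.
\bibitem{KDG} D.~Kempe, A.~Dobra, and J.~Gehrke, ``Gossip-based computation of aggregate information,'' in \emph{Proc. FOCS}, 2003.
\bibitem{CI} K.~Cai and H.~Ishii, ``Average consensus on general strongly connected digraphs,'' \emph{Automatica}, vol.~48, 2012.
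\bibitem{HT} J.~M. Hendrickx and J.~N. Tsitsiklis, ``Fundamental limitations for anonymous distributed systems with broadcast communications,'' in \emph{Proc. Allerton Conf.}, 2015.
\bibitem{Priolo} A.~Priolo, A.~Gasparri, E.~Montijano, and C.~Sagues, ``A distributed algorithm for average consensus on strongly connected weighted digraphs,'' \emph{Automatica}, vol.~50, 2014.
\bibitem{Xi} C.~Xi, V.~S. Mai, R.~Xin, E.~H. Abed, and U.~A. Khan, ``Linear convergence in optimization over directed graphs with row-stochastic matrices,'' \emph{IEEE Trans. Autom. Control}, vol.~63, 2018.
\bibitem{LSY} L.~Liang, Y.~Song, and K.~Yuan, ``Decentralized optimization over time-varying row-stochastic digraphs,'' arXiv:2512.24483.
\bibitem{MS} D.~Mosk-Aoyama and D.~Shah, ``Fast distributed algorithms for computing separable functions,'' \emph{IEEE Trans. Inf. Theory}, vol.~54, 2008.
\bibitem{CL} B.~Charron-Bost and P.~Lambein-Monette, ``Randomization and quantization for average consensus,'' in \emph{Proc. IEEE CDC}, 2018.
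\bibitem{ACR} T.~C. Aysal, M.~J. Coates, and M.~G. Rabbat, ``Distributed average consensus with dithered quantization,'' \emph{IEEE Trans. Signal Process.}, vol.~56, 2008.
\bibitem{FL} J.~Fang and H.~Li, ``Distributed consensus with quantized data via sequence averaging,'' \emph{IEEE Trans. Signal Process.}, vol.~58, 2010.
\bibitem{HOT} J.~M. Hendrickx, A.~Olshevsky, and J.~N. Tsitsiklis, ``Distributed anonymous discrete function computation,'' \emph{IEEE Trans. Autom. Control}, vol.~56, 2011.
\bibitem{EW} Y.~Emek and R.~Wattenhofer, ``Stone age distributed computing,'' in \emph{Proc. PODC}, 2013.
\bibitem{GN} S.~Gilbert and C.~Newport, ``The computational power of beeps,'' in \emph{Proc. DISC}, 2015; arXiv:1508.03859.
\bibitem{VZ} R.~Vacus and I.~Ziccardi, ``Minimalist leader election under weak communication,'' arXiv:2502.12697, 2025.
\bibitem{ELW} S.~Even, A.~Litman, and P.~Winkler, ``Computing with snakes in directed networks of automata,'' \emph{J. Algorithms}, vol.~24, 1997.
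\bibitem{OW} R.~Ostrovsky and D.~S. Wilkerson, ``Faster computation on directed networks of automata,'' in \emph{Proc. PODC}, 1995.
\bibitem{FM} P.~Flajolet and G.~N. Martin, ``Probabilistic counting algorithms for data base applications,'' \emph{J. Comput. Syst. Sci.}, vol.~31, 1985.
\bibitem{AAE} D.~Angluin, J.~Aspnes, and D.~Eisenstat, ``Fast computation by population protocols with a leader,'' \emph{Distrib. Comput.}, vol.~21, 2008.
\bibitem{IR} A.~Itai and M.~Rodeh, ``Symmetry breaking in distributed networks,'' \emph{Inf. Comput.}, vol.~88, 1990.
\end{thebibliography}

\end{document}
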